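# Age of Information Can Grow Exponentially in Relay Chains with Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serving relayed status updates before local ones is a natural way to compensate for their longer path. We show that this rule, known from a two-node system, can fail badly when it is repeated along a chain of identical nodes. In our model every Poisson flow crosses only two nodes. It has low priority and exponential service at the first, and high priority and general service with finite variance at the second. Let $\rho_1$ and $\rho_2$ be the priority and non-priority loads, with $\rho_1+\rho_2<1$. If $\rho_1<1/2$, the average age of the $N$-th flow is bounded in $N$. If $\rho_1>\max\{1/2,2\rho_2\}$, it is exponentially large for infinitely many $N$. For $\rho_1>1/2$ and $\rho_2\le\rho_1(1-\rho_1)$ we find the exact rate in terms of $m=\rho_1/(1-\rho_1)$. The average age is $\Theta(m^{N\alpha/(\alpha-1)})$ if the service time has a power tail of index $\alpha>2$, and the upper limit of its $N$-th root is $m$ if all moments are finite. Without priorities, the average age is bounded in $N$ at every stable load.

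## I. Introduction

The *Age of Information* (AoI) of a status flow is the time since the newest update at its monitor was generated [2]. The *Peak Age of Information* (PAoI) is its value just before a delivery. In satellite and sensor networks a node often transmits both its own updates and those of a neighbor, so the order of service affects the freshness of both.

Vikhrova *et al.* [1] study two nodes in tandem, with non-preemptive priority for the relayed packets at the second node. They express the AoI and PAoI of both classes through the loads and service distributions. Their first node is an M/M/1 queue, which makes the relayed stream Poisson. They present this system as an illustration of multi-hop networks with arrivals at intermediate nodes, and discuss an extension to $N$ hops.

This raises the question of how far the analysis, and the priority rule itself, can be carried. We answer it for a chain of copies of their system, in which the non-priority flow of each node becomes the priority flow of the next and then leaves. An example is a string of satellites, each passing its own updates over a fast link to a neighbor, which sends them over a slower downlink. Loads and path lengths do not grow along the chain. Treating relayed traffic as Poisson therefore predicts the same age for every flow after the first.

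In this paper we show that this prediction can be wrong by an exponential factor. Let $\Delta_N$ be the stationary AoI of flow $N$, let $\rho_1+\rho_2<1$, and let the priority service time have finite variance. Put

$$m=\frac{\rho_1}{1-\rho_1},\qquad \gamma=\min\Big\{m,\ \frac{\rho_1}{\rho_2}-1\Big\}.$$

- If $\rho_1<1/2$, or if the priorities are removed, $\mathbb E[\Delta_N]$ is bounded in $N$ (Theorem 1).
- If $\gamma>1$, then $\mathbb E[\Delta_N]\ge\gamma^N/N^3$ for infinitely many $N$. This holds even when all service times are exponential (Theorem 2).
- If $\gamma=m>1$, we obtain matching growth rates. For a power tail of index $\alpha>2$, $\mathbb E[\Delta_N]$ is within a constant factor of $m^{N\alpha/(\alpha-1)}$ for every $N$. If all moments are finite, $\limsup_N\mathbb E[\Delta_N]^{1/N}=m$ (Theorem 3).

The same statements hold for the average PAoI and system delay.

Section II reviews earlier work and Section III defines the model. Section IV contains the proofs, Section V evaluates the bounds, and Section VI lists what remains open.

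## II. Related works

Age under priorities was analyzed for a single server in [3], [4] and for two nodes in [1]. Longer networks of First Come First Serve (FCFS) queues are treated in [5] through quasi-reversibility. The model of [6] allows cross traffic to enter and leave at every node. Its service rates do not depend on the class, and its mean delays are sums of single-node terms.

Burchard, Liebeherr and Ciucu showed that the delay over a path of $N$ nodes can be $\Theta(N\log N)$ [7], and gave polynomial bounds for heavy-tailed traffic [8]. In those works the path itself becomes longer. Exponential delays are known for several scheduling rules when an adversary chooses the injections [9].

The mechanism behind our lower bound is due to Kumar and Seidman [10] and to Rybko and Stolyar [11]. In their two-station network, bursts of priority traffic starve the two stations in turn, which can cause instability above half load. Our chain is that network unrolled into a line. Gamarnik and Meyn [12] use the same gain $\rho_1/(1-\rho_1)$ on two stations, and derive stationary lower bounds from growing trajectories. Our upper bound adapts the burstiness calculus of Cruz [13].

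Unlike the network of [10], [11], the chain is stable whenever $\rho_1+\rho_2<1$. A burst has to arise from the Poisson input, and then survive in traffic that has itself been amplified. To our knowledge, the resulting stationary growth rates, and their dependence on the tail of the service time, were not known for either age or delay.

## III. System model

Nodes and flows are indexed by $k=0,1,2,\dots$. The flows are independent Poisson processes of equal rate, and we choose the time unit so that this rate is 1. A packet of flow $k$ is served at node $k$ as a *non-priority* packet, then at node $k+1$ as a *priority* packet, and is then delivered.

Its non-priority service time $S_2$ is exponential with mean $\rho_2$. Its priority service time $S_1>0$ has mean $\rho_1$ and $\mathbb E[S_1^2]<\infty$. All service times are independent, and $\rho=\rho_1+\rho_2<1$. These assumptions hold throughout.

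Servers are work-conserving, priority is non-preemptive, each class is served in FCFS order, and no packet is discarded. Nodes 0 and 1 form an instance of the system in [1]. Flow $N$ depends only on nodes $0,\dots,N+1$.

Applying Loynes' construction [14] node by node gives a stationary network on the whole time axis. Its state is a function of the past input, and each node is empty at arbitrarily early and late times. Paths are right-continuous.

**Table I. List of notations**

| Notation | Definition |
|---|---|
| $\Delta_k,\ A_k,\ T_k$ | AoI, PAoI and system delay of flow $k$ |
| $\ell_k(t)$ | Age of the oldest flow-$k$ packet at node $k$ (0 if none) |
| $d_k(t)$ | Age of the oldest undelivered flow-$k$ packet (0 if none) |
| $w_k$ | $1+\mathbb E[d_k(0)]$ |
| $U_k(I),\ V_k(I)$ | Sums of $S_1$ and of $S_2$ over flow-$k$ packets *generated* in the interval $I$ |

We have $\ell_k\le d_k$, and $t-d_k(t)$ is nondecreasing. Quantities with index $-1$ are zero. Positive constants $c,C$ may change from line to line. They may depend on the service distributions and on a tail exponent $\alpha$, but never on $k$ or $N$. We write $O(u)$ for a term of absolute value at most $Cu$.

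The following preliminary reduces all three metrics to $w_k$.

**Lemma 1.** *Both $\mathbb E[\Delta_k]$ and $\mathbb E[A_k]=1+\mathbb E[T_k]$ lie between $cw_k$ and $Cw_k$.*

*Proof.* At time 0, let $\Gamma_j$ be the age of the $j$-th most recent flow-$k$ packet, with $\Gamma_0=0$. Let $Q$ be the number of undelivered packets. Delivery is in order, so $d_k(0)=\Gamma_Q$ and $\Delta_k=\Gamma_{Q+1}\ge\Gamma_1$. By the Chernoff bound, $\xi=\sup_{j\ge0}(|\Gamma_j-j|-j/2)$ has finite mean. Moreover,

$$Q/2-\xi\le d_k(0)\le\Delta_k\le 3(Q+1)/2+\xi .$$

A peak age is an interarrival time plus a delay, so Little's law gives $\mathbb E[A_k]=1+\mathbb E[T_k]=1+\mathbb E[Q]$. Taking expectations proves the claim. ∎

## IV. Analysis

### A. Upper bounds

We first bound the amplification at one node. For $\varepsilon,z,\zeta\ge0$, consider the condition that, for all $a\le b\le0$,

$$\begin{aligned}U_{k-1}[a,b]&\le(\rho_1+\varepsilon)(b-a)+z+\zeta|a|,\\ V_k[a,b]&\le(\rho_2+\varepsilon)(b-a)+z+\zeta|a|.\end{aligned}\tag{1}$$

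**Lemma 2.** *Suppose that (1) holds and that $\ell_{k-1}(t)\le y+\eta|t|$ for all $t\le0$, where $y,\eta\ge0$. If $\delta=\varepsilon+\zeta+\eta\le(1-\rho)/6$, then $d_{k-1}(0)\le C(y+z)$ and*

$$\ell_k(t)\le m(1+C\delta)(y+\eta|t|)+C(z+\zeta|t|),\qquad t\le0.$$

*If node $k$ instead serves both classes in one FCFS queue, the same holds with $\rho_1$ in place of $m$.*

*Proof.* Fix $t\le0$ and write $Y=y+\eta|t|$, $Z=z+\zeta|t|$ and $\ell=\ell_k(t)$. Let the current busy period of node $k$ start at $s=t-B$, with $B=0$ if the node is idle. Then $\ell\le B$.

Apply the hypothesis on $\ell_{k-1}$ at times increasing to $s$. It shows that a relayed packet reaching node $k$ at or after $s$ was generated no earlier than $s-Y-\eta B$. The local packets served during $[s,t]$ were generated in $[s,t-\ell]$. Hence

$$B\le V_k[s,t-\ell]+U_{k-1}[s-Y-\eta B,\,t].\tag{2}$$

Substituting (1) gives

$$(1-\rho)B+\rho_2\ell\le\rho_1Y+2Z+3\delta(B+Y).\tag{3}$$

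It follows that $B\le C(Y+Z)$, and so $d_{k-1}(t)\le B+Y+\eta B\le C(Y+Z)$. The left side of (3) is at least $(1-\rho_1)\ell$. Inserting the bound on $B$ into the right side gives the bound on $\ell$.

In a single FCFS queue, every packet served by time $t$ reached the node by $t-\ell$. The second interval in (2) then ends at $t-\ell$, and the left side of (3) becomes $(1-\rho)B+\rho\ell\ge\ell$. ∎

Suppose now that (1) holds at the nodes $k=0,\dots,N+1$ with parameters $\varepsilon_k,z_k,\zeta_k$. Start from $y_{-1}=\eta_{-1}=0$ and put $\delta_k=\varepsilon_k+\zeta_k+\eta_{k-1}$. As long as $\delta_k\le(1-\rho)/6$, Lemma 2 gives $\ell_k(t)\le y_k+\eta_k|t|$, where

$$y_k=m(1+C\delta_k)y_{k-1}+Cz_k,\qquad \eta_k=m(1+C\delta_k)\eta_{k-1}+C\zeta_k.\tag{4}$$

For $m\ge1$ there is consequently a constant $c_0>0$ such that

$$\sum_{k=0}^{N+1}\Big(\varepsilon_k+\sum_{j\le k}m^{k-j}\zeta_j\Big)\le c_0\quad\Longrightarrow\quad d_N(0)\le C\sum_{k=0}^{N+1}m^{N-k}z_k.\tag{5}$$

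Indeed, if $\prod_{i\le k}(1+C\delta_i)\le2$, then $\eta_i\le2C\sum_{j\le i}m^{i-j}\zeta_j$ for all $i\le k$. This gives $\sum_{i\le k+1}\delta_i\le(1+2C)c_0$. For small $c_0$, Lemma 2 therefore applies at node $k+1$ and the product stays below 2. Solving (4) for $y_N$ and using $d_N(0)\le C(y_N+z_{N+1})$ proves (5).

**Theorem 1.** *For $N\ge1$,*

$$\mathbb E[\Delta_N]\le\begin{cases}C,&\rho_1<1/2,\\ CN^3,&\rho_1=1/2,\\ Cm^{2N},&\rho_1>1/2.\end{cases}$$

*If every node uses a single FCFS queue, then $\mathbb E[\Delta_N]\le C$ for every fixed $\rho<1$.*

*Proof.* Kingman's inequality [15] bounds the mean maximum of a random walk with step mean $-a<0$ and step variance $\sigma^2$ by $\sigma^2/(2a)$. Apply it on finer and finer time grids to $X$ and $-X$, where $X_t=U_{k-1}[-t,0]-\rho_1t$ and $k\ge1$. This gives

$$\mathbb E\sup_{t\ge0}\big(|X_t|-\zeta t/2\big)\le C/\zeta .$$

The same holds for $V_k$. Let $z_k$ be twice the larger of the two suprema. Then (1) holds with $\varepsilon_k=0$ and $\zeta_k=\zeta$, and $\mathbb E[z_k]\le C/\zeta$. The numbers $\eta_k$ and $\delta_k$ are deterministic.

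If $m<1$, put $m'=(1+m)/2$ and take $\zeta$ to be a small constant. Induction in (4) gives $\eta_k\le C\zeta/(1-m')$, $\delta_k\le(1-\rho)/6$ and $m(1+C\delta_k)\le m'$. Thus $\mathbb E[y_k]$ and $w_k$ are bounded. The FCFS case is identical, with $\rho_1$ in place of $m$.

If $m=1$, use (5) with $\zeta=cN^{-2}$. If $m>1$, use it with $\zeta=cm^{-N}$. Lemma 1 completes the proof. ∎

Information on the tail of $S_1$ improves the exponent.

**Lemma 3.** *Let $m>1$ and $\alpha>2$, and suppose that $\mathbb P\{S_1>u\}\le Cu^{-\alpha}$ for $u>0$. With $R_N=m^{N\alpha/(\alpha-1)}$,*

$$\mathbb P\{d_N(0)>uR_N\}\le Cu^{1-\alpha},\qquad u>0.\tag{6}$$

*In particular, $w_N\le CR_N$.*

*Proof.* Let $X$ be either centered work process. We use the Fuk–Nagaev type bound

$$\mathbb P\Big\{\sup_{t\le L}|X_t|>u\Big\}\le C\big(Lu^{-\alpha}+(L/u^2)^{\alpha-1}\big).\tag{7}$$

To verify it, we may assume that $Lu^{-\alpha}$ is small. A jump above $u$ occurs with probability at most $CLu^{-\alpha}$, and the compensator of such jumps is at most $CLu^{1-\alpha}\le u/2$. For the remaining martingale $X'$, with $S$ denoting the service time, Kunita's inequality [16, Thm. 4.4.23] states that for $p\ge2$

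$$\mathbb E\sup_{t\le L}|X'_t|^p\le C_p\big((L\,\mathbb E[S^2])^{p/2}+L\,\mathbb E[S^p;S\le u]\big).$$

Take $p=2\alpha-2>\alpha$, so that $\mathbb E[S^p;S\le u]\le Cu^{p-\alpha}$. Markov's inequality gives (7).

Next let $0<\varepsilon,\zeta\le1$ and $z>0$, and suppose that $[a,b]$ violates (1). Let $L$ be the smallest of $z,2z,4z,\dots$ that is at least $\max\{b-a,z,\zeta|a|\}$. The centered work in $[a,b]$ then exceeds $\varepsilon L/2$. Also, $[a,b]$ lies in a block $[-(i+2)L,-iL]$ for some integer $0\le i\le1/\zeta$. By (7), a given block contains such an interval with probability at most $C\varepsilon^{-2\alpha}L^{1-\alpha}$. Summing over $i$ and $L$,

$$\mathbb P\{\text{(1) fails}\}\le C\varepsilon^{-2\alpha}\zeta^{-1}z^{1-\alpha}.$$

For $x>0$, choose $\varepsilon_k=cm^{-k/8}$, $\zeta_k=cm^{k/2-N}$ and $z_k=xm^{k/2}$. For small $c$ the hypothesis of (5) holds. Hence $d_N(0)\le Cxm^N$, except with probability at most $Cm^Nx^{1-\alpha}\sum_km^{-k\alpha/4}$. Taking $x$ proportional to $um^{N/(\alpha-1)}$ gives (6). ∎

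### B. Propagation of a burst

We now add a burst to the stationary network and follow it along the chain. The surrounding traffic is measured, for $R\ge1$, by

$$e_j(R)=1+\sup_{I\subset[-R,R]}\Big(\big|U_j(I)-\rho_1|I|\big|+\big|V_j(I)-\rho_2|I|\big|\Big)+\sup_{0\le t\le R}d_j(t),$$

$$\phi_j(R)=\sup_{R'\ge R}\,e_j(R')/R'.$$

Here $I$ ranges over intervals of all types.

**Lemma 4.** $\mathbb E\min\{\phi_j(R),1\}\le C\sqrt{w_j/R}$.

*Proof.* By Doob's $L^2$ inequality, the first supremum in $e_j(R)$ has mean at most $C\sqrt R$. Call the second supremum $D$. Since $d_j(t-u)\ge d_j(t)-u$ for $u\ge0$,

$$\tfrac12\min\{D,R\}^2\le\int_{-R}^Rd_j(t)\,dt .$$

Stationarity gives $\mathbb E\min\{D,R\}\le2\sqrt{Rw_j}$. Thus $\mathbb E\min\{e_j(R)/R,1\}\le C\sqrt{w_j/R}$. Since $e_j$ is nondecreasing, summing this bound over $2R,4R,\dots$ proves the lemma. ∎

A *seed of size* $x\ge1$ is a finite set of additional flow-0 packets, generated in $[0,1]$, whose times $S_2$ sum to at most 1 and whose times $S_1$ sum to at least $x$. The quantities $U,V,e,\phi$ always refer to the network without the seed.

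**Lemma 5.** *Let $\gamma>1$. There are constants $c_1\in(0,1)$ and $K$ with the following property. If $N\ge1$ and*

$$\sum_{j=0}^N\phi_j(x\gamma^j)\le c_1,\tag{8}$$

*then, after adding any seed of size $x$, there is a time $t_N>0$ with*

$$\ell_N(t_N)\ge\max\{x\gamma^{N-1}/4,\ t_N/K\}.$$

*Proof.* A superscript $\circ$ marks the unseeded network. Put

$$\kappa=\frac{\rho_2}{1-\rho},\qquad M=\max\{m,\kappa\},\qquad K=\frac{2M}{\gamma-1}.$$

If $\rho_2\le\rho_1(1-\rho_1)$, then $M=m=\gamma$. Otherwise $M=\kappa$ and $\gamma=\rho_1/\rho_2-1$. In both cases

$$M-\gamma=\frac{\kappa}{\rho_2}\Big(1-\frac{\rho_1(1-\rho_1)}{\rho_2}\Big)^+.\tag{9}$$

In particular $K>2$. We construct times $t_1,\dots,t_N$ with the following properties, where now $y_k=\ell_k(t_k)$.

- **P1:** From time $t_k$ on, node $k-1$ is in the same state in both networks.
- **P2:** In the seeded network, node $k$ holds no priority packet at $t_k$.
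- **P3:** $y_k\ge x\gamma^{k-1}/4$ and $t_k\le Ky_k$.

All hitting times below are finite because $\rho<1$. We choose $c_1$ last, so the numbers $\delta$ below are as small as needed.

*a) The first node.* Let $\delta=\phi_0(x)+\phi_1(x\gamma)$, so that $\delta x\ge1$. Let $\tau\ge1$ be the first time from 1 on at which the seeded node 0 is empty. Then

$$\tau-1\le1+V_0[-d_0^\circ(0),\tau]\le\rho_2\tau+O(\delta(x+\tau)),$$

so $\tau=O(\delta x)$. The unseeded workload at node 0 is no larger than the seeded one, so the two copies agree from $\tau$ on.

Let $t_1$ be the first time from $\tau$ on at which node 1 holds no priority packet. The seed has been delivered by then, so $t_1\ge x$. No non-priority service starts at node 1 during $[\tau,t_1)$.

An interval $I\subset[-R,R]$ in which flow $j$ generates nothing satisfies $\rho_2|I|\le e_j(R)$. Hence flow 1 generates a packet in $(\tau,\tau+C\delta x]$, and this packet is still at node 1 at time $t_1$. Thus $y_1\ge t_1-C\delta x\ge t_1/2\ge x/2$, and P1–P3 hold for $k=1$.

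For the induction step, let $1\le k<N$. Write $t=t_k$, $y=y_k$ and $\delta=\sum_{j=k-1}^{k+1}\phi_j(x\gamma^j)$. By P3, these three flows satisfy $e_j(R)\le\delta(R+4\gamma^2y)$, and $t\le Ky$. So, for $s\ge t$, their work in any subinterval of $[-y,s]$ differs from its nominal value by $O(\delta(y+s-t))$. The same bound holds for $d_j^\circ$ on $[0,s]$.

*b) Node $k$ clears its backlog.* Let $\tau$ be the first time after $t$ at which the seeded node $k$ is empty. Let $g(s)=s-\ell_k(s)$, so that $g(t)=t-y$ and $g(\tau)=\tau$. For $t\le s\le\tau$, P1 and P2 give

$$s-t\le V_k[t-y,g(s)]+U_{k-1}[t-d^\circ_{k-1}(t),s].$$

Therefore

$$(1-\rho_1)(s-t)\le\rho_2\big(g(s)-t+y\big)+O(\delta(y+s-t)).\tag{10}$$

Taking $s=\tau$ shows that $\tau-t\le\kappa y+O(\delta y)$.

Conversely, during $[t,\tau]$ the node fully serves the flow-$k$ packets generated in $(t-y,\tau]$. It also fully serves the flow-$(k-1)$ packets generated in $(t,\tau-d_{k-1}^\circ(\tau))$. Hence $\tau-t\ge\rho_2y+\rho(\tau-t)-O(\delta y)$, and

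$$\tau-t=\kappa y+O(\delta y).\tag{11}$$

Let $\tau^\circ$ be the first time from $t$ on at which the unseeded node $k$ is empty. Then

$$\tau^\circ-t\le V_k[t-d_k^\circ(t),\tau^\circ]+U_{k-1}[t-d_{k-1}^\circ(t),\tau^\circ].$$

This gives $\tau^\circ-t=O(\delta y)$, so $\tau^\circ<\tau$. By P1, both copies of node $k$ receive the same packets after $t$. From $\tau^\circ$ on, the unseeded workload is therefore at most the seeded one. Both copies are empty at $\tau$ and agree afterwards.

*c) Node $k+1$ absorbs the burst.* Let $t'=t_{k+1}$ be the first time from $\tau$ on at which node $k+1$ holds no priority packet. Then P1 and P2 hold for $k+1$.

During $[t,t']$ this node fully serves the flow-$k$ packets generated in $[t-y,t'-d_k^\circ(t'))$. Thus

$$t'-t\ge\rho_1(y+t'-t)-O(\delta(y+t'-t)),$$

which gives $t'-t\ge(m-C\delta)y$. Together with (11) and $t'\ge\tau$, we obtain

$$t'-t\ge(M-C\delta)y.\tag{12}$$

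*d) Flow $k+1$ is held back.* Consider the flow-$(k+1)$ packets generated after $t$ that leave node $k+1$ by time $t'$. Let $h$ be the generation time of the last one, or $h=t$ if there are none. We claim that

$$h-t\le(M-\gamma+C\delta)y.\tag{13}$$

Suppose that $h>t$, and let this packet start service at time $\sigma$. No priority packet is present at $\sigma$, so $t<\sigma<\tau$ by the definition of $t'$. During $[t,\sigma]$, node $k+1$ fully serves the flow-$k$ packets generated in $[t-y,g(\sigma))$ and the flow-$(k+1)$ packets generated in $(t,h)$. Using (10),

$$\begin{aligned}\sigma-t&\ge\rho_1\big(g(\sigma)-t+y\big)+\rho_2(h-t)-O(\delta y)\\ &\ge\frac{\rho_1(1-\rho_1)}{\rho_2}(\sigma-t)+\rho_2(h-t)-O(\delta y).\end{aligned}$$

Since $\sigma-t\le\kappa y+O(\delta y)$, identity (9) gives (13).

As in part a), the next packet of flow $k+1$ after $h$ is generated by time $h+C\delta y$. By (12) and (13), this is before $t'$. The packet is still at node $k+1$ at time $t'$, so

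$$y_{k+1}\ge t'-t-(M-\gamma+C\delta)y\ge(\gamma-C\delta)y.\tag{14}$$

The numbers $\delta$ of all induction steps sum to at most $3c_1$. For small $c_1$, iterating (14) from $y_1\ge x/2$ gives $y_{k+1}\ge x\gamma^k/4$. Finally, (14) and $K+M=K(\gamma+1)/2$ give

$$t'\le y_{k+1}+(K+M-\gamma+C\delta)y\le\frac{K+M}{\gamma-C\delta}\,y_{k+1}\le Ky_{k+1}.$$

This proves P3 for $k+1$. ∎

### C. Lower bounds and exact rates

It remains to pass from an added seed to one that the Poisson source produces itself. Regard flow 0 as a Poisson process of points $(t,S_1,S_2)$ with intensity measure $\nu$. Take a set $H$ with $0<\nu(H)<\infty$, and let $J$ be the number of points in $H$.

Add $n$ independent points with law $\nu(\cdot\cap H)/\nu(H)$. By the multivariate Mecke formula [17, Thm. 4.4], the law of the new input has the following density with respect to the original law:

$$f=\frac{J(J-1)\cdots(J-n+1)}{\nu(H)^n}.$$

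Since $J$ is Poisson, $\mathbb E[f^2]$ is finite. For $n=1$ it equals $1+1/\nu(H)$.

**Lemma 6.** *Let $\gamma>1$, $N\ge1$ and $R=x\gamma^N$. Suppose that the added points always form a seed of size $x$, shifted by a time in $[0,R]$. There is a constant $C_1\ge1$ such that*

$$x\ge C_1\Big(\sum_{j=0}^N\sqrt{w_j\gamma^{-j}}\Big)^2\quad\Longrightarrow\quad w_N\ge\frac{c\,x\gamma^N}{\mathbb E[f^2]^2}.\tag{15}$$

*Proof.* Let $F$ be the event that $\ell_N(t)\ge\max\{t,R\}/(4\gamma+K)$ for some $t\ge0$. In the original network, $F$ implies $\phi_N(R)\ge1/(4\gamma+K)$. Lemma 4 gives $\mathbb P(F)\le C\sqrt{w_N/R}$.

Condition on the added points and move the time origin by the shift of the seed. This does not change the law of the unseeded network. By Lemma 4 and Markov's inequality, (8) fails with probability at most $Cx^{-1/2}\sum_{j\le N}\sqrt{w_j\gamma^{-j}}$. For large $C_1$ this is at most $1/2$.

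When (8) holds, Lemma 5 gives a value $y\ge R/(4\gamma)$ of $\ell_N$. In the original time coordinate it is attained at a positive time no later than $R+Ky\le(4\gamma+K)y$. So $F$ occurs in the seeded network. The Cauchy–Schwarz inequality now yields

$$\tfrac14\le\mathbb E[f\mathbf 1_F]^2\le\mathbb E[f^2]\,\mathbb P(F)\le C\,\mathbb E[f^2]\sqrt{w_N/R}.\qquad∎$$

Lemma 6 says that small average ages allow bursts to survive, and surviving bursts make the average age large.

**Theorem 2.** *Let $\rho_1>\max\{1/2,2\rho_2\}$, which is equivalent to $\gamma>1$. For every distribution of $S_1$ with finite variance,*

$$\sum_{N\ge0}\sqrt{\mathbb E[\Delta_N]\,\gamma^{-N}}=\infty .$$

*In particular, $\mathbb E[\Delta_N]\ge\gamma^N/N^3$ for infinitely many $N$.*

*Proof.* Suppose that the series converges. By Lemma 1, a single value of $x$ then satisfies the hypothesis of (15) for all $N$. Take $n=\lceil x/\rho_1\rceil$ and

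$$H=\{0\le t\le1,\ S_1\ge\rho_1,\ S_2\le1/n\}.$$

This set has positive measure, and any $n$ of its points form a seed of size $x$. The density $f$ does not depend on $N$. Hence $w_N\gamma^{-N}$ is bounded away from zero, which contradicts convergence. The last claim follows because $\sum N^{-3/2}<\infty$. ∎

**Theorem 3.** *Let $\rho_1>1/2$ and $\rho_2\le\rho_1(1-\rho_1)$.*

*(a) Suppose that $cu^{-\alpha}\le\mathbb P\{S_1>u\}\le Cu^{-\alpha}$ for $u\ge1$, where $\alpha>2$. Then for all $N\ge1$*

$$c\,m^{N\alpha/(\alpha-1)}\le\mathbb E[\Delta_N]\le C\,m^{N\alpha/(\alpha-1)}.$$

*Moreover, $\mathbb P\{\Delta_N\ge c\,m^{N\alpha/(\alpha-1)}\}\ge c$.*

*(b) If all moments of $S_1$ are finite, then $\limsup_{N\to\infty}\mathbb E[\Delta_N]^{1/N}=m$.*

*Proof.* Here $\gamma=m>1$.

(a) Lemmas 1 and 3 give the upper bound. Lemma 3 also gives

$$\sum_{j\le N}\sqrt{w_jm^{-j}}\le Cm^{N/(2\alpha-2)}.$$

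So the hypothesis of (15) holds for $x=C_2m^{N/(\alpha-1)}$ with a large constant $C_2$. Take $n=1$ and

$$H=\{0\le t\le xm^N,\ S_1\ge x,\ S_2\le1\}.$$

Then $\nu(H)\ge cm^Nx^{1-\alpha}=cC_2^{1-\alpha}$, so $\mathbb E[f^2]$ is bounded in $N$. Lemma 6 gives $w_N\ge cxm^N$, which is the lower bound.

By (6), the variables $d_N(0)/R_N$ are uniformly integrable. Their means are bounded away from zero for large $N$. They therefore exceed a positive constant with probability bounded away from zero, and $\Delta_N\ge d_N(0)$. The remaining finitely many $N$ are covered by decreasing $c$.

(b) Lemma 3 applies for every $\alpha>2$, so the upper limit is at most $m$. By Theorem 2 it is at least $m$. ∎

By Lemma 1, the proofs of all three theorems also give the stated bounds on the average PAoI and system delay. The lower bounds persist if the delivered packets pass through a further node that aggregates all flows, since this can only postpone deliveries.

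The mean delay of a single M/G/1 priority queue depends on only two moments of the service times [18]. In the chain, no finite number of moments determines even the growth rate.

**Corollary.** *Assume the load conditions of Theorem 3, and let $r\ge2$ be an integer and $\alpha>r$. There are two distributions of $S_1$ with the same first $r$ moments whose values of $\mathbb E[\Delta_N]$ differ by a factor of at least $m^{N/(\alpha-1)-o(N)}$.*

*Proof.* Take the exponential distribution with mean $\rho_1$. Its moment vector is an interior point of the convex hull of $\{(u,\dots,u^r):u>0\}$. Otherwise, separation would give a nonzero polynomial that is nonnegative on $(0,\infty)$ and has nonpositive mean under this distribution.

The same moments are therefore attained by a mixture of a Pareto distribution of index $\alpha$, with small positive weight, and a finitely supported distribution. Apply Theorem 3(a) to the mixture and Theorem 3(b) to the exponential distribution. ∎

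## V. Selected numerical results

The values in this section come from the formulas above, not from simulation. Table II gives the growth factor per node, $\limsup_N\mathbb E[\Delta_N]^{1/N}$, for $\rho_2=1/6$.

**Table II. Growth of the average AoI along the chain**

| $\rho_1$ | Single FCFS queue | Priority, exponential $S_1$ | Priority, tail index $\alpha=3$ |
|---|---|---|---|
| 0.4 | bounded | bounded | bounded |
| 0.6 | bounded | 1.5 | 1.84 |
| 2/3 | bounded | 2 | 2.83 |
| 0.75 | bounded | 3 | 5.20 |

For comparison, suppose that the relayed input of every node were Poisson, as it is at the second node in [1]. Cobham's formulas [18] would then give every flow $N\ge1$ the average PAoI

$$1+\rho+\frac{W_0}{1-\rho_1}+\frac{W_0}{(1-\rho_1)(1-\rho)},\qquad W_0=\frac{\mathbb E[S_1^2]+\mathbb E[S_2^2]}{2}.$$

For exponential service with $\rho_1=2/3$ and $\rho_2=1/6$, this equals $11.75$. The true average PAoI is at least $2^N/N^3$ for infinitely many $N$.

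## VI. Conclusions

We have shown that the Poisson description of relayed traffic in [1] does not extend, even within a polynomial factor, to a chain that applies the priority rule at every node with $\rho_1>\max\{1/2,2\rho_2\}$. Exponential service times do not prevent this. In the same range the rule is exponentially worse than FCFS for infinitely many flows, although each packet makes only two hops. Below half load the average age stays bounded, so for $\rho_2\le1/4$ the threshold is exactly $\rho_1=1/2$.

The lower bounds need different mean service times for the two classes, which the model of [1] allows. With equal means, as in its numerical examples, our chain lies in the bounded regime. We make no claim about lines in which every flow crosses all downstream nodes.

Three questions remain open. For light tails we have proved the lower bound only for infinitely many $N$. We do not know whether the average age is bounded when $\rho_1=1/2$ or when $1/2<\rho_1\le2\rho_2$. When $1<\gamma<m$, our upper and lower growth rates do not match.
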